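\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly optimal metastability for the proximal point algorithm in CAT(0) spaces of curvature bounded below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The rate of metastability of Leu\c stean and Sipo\c s for the proximal point algorithm uses as many iterations as a packing number of the space. We determine how far this can be improved in complete CAT(0) spaces of curvature at least $-1$. For every nondecreasing modulus of total boundedness, the worst-case number of fluctuations is the largest dimension of a simplex whose packing numbers fit under the modulus, up to a factor and a change of scale depending only on the initial distance and the accuracy. On $D$-dimensional Hadamard manifolds with this curvature bound, the number of $\eps$-fluctuations is $O(D\Lambda^2\log\Lambda)$, where $\Lambda=e^b/\eps$, $\eps\le1$, and $b\ge1$ bounds the initial distance to a minimizer. Examples in hyperbolic space attain this up to a factor $O(\log^4\Lambda)$ once $D\ge C\log^3\Lambda$.
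\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} minimizes a convex function through a sequence of regularized problems. Given a complete CAT(0) space $X$, a convex, lower semicontinuous (lsc) proper function $f:X\to(-\infty,+\infty]$ and positive weights $(\gamma_n)$, it reads
\[
x_0:=x,\quad x_{n+1}:=J_{\gamma_nf}x_n,\qquad J_f(x):=\mathop{\rm argmin}_{y\in X}\Big[f(y)+\frac12d^2(x,y)\Big].
\]
Ba\v c\'ak \cite{Bac13} showed that if $f$ has a minimizer and $\sum\gamma_n=\infty$, then $(x_n)$ converges weakly to a minimizer, hence strongly when $X$ is locally compact.

Strong convergence can be quantified in two related ways. Call a pair $i<j$ an {\it $\eps$-fluctuation} if $d(x_i,x_j)>\eps$. The sequence {\it has $N$ $\eps$-fluctuations} if there are such pairs with $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$. A {\it rate of metastability} is a functional $\Psi$ such that, for all $k\in\N$ and $g:\N\to\N$, some interval $[n,n+g(n)]$ with $n\le\Psi(k,g)$ contains no $\frac1{k+1}$-fluctuation. Put $\tilde g(n):=n+g(n)$. If there are fewer than $N$ such fluctuations, then one of the intervals $[\tilde g^{(i)}(0),\tilde g^{(i+1)}(0)]$, $i<N$, contains none, and so one may take $\Psi(k,g)=\tilde g^{(N)}(0)$. The relation between the two notions is studied in \cite{KohSaf14}.

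Using the proof mining analysis of Fej\'er monotone sequences by Kohlenbach, Leu\c stean and Nicolae \cite{KLN18}, Leu\c stean and Sipo\c s \cite{LS18} computed a rate of metastability for $(x_n)$ from a modulus of total boundedness $\alpha$. It iterates $\alpha(4k+3)$ times a function built from $g$. For a unit ball in a $D$-dimensional Hadamard manifold this means at least $(4k+4)^D$ iterations. The method has since been extended to continuous time \cite{FP26} and to stochastic algorithms \cite{NPP26}.

Fluctuation bounds also follow from bounds on length. Proximal sequences are self-contracted, and bounded self-contracted curves have finite length in Euclidean spaces \cite{MP91,DDDL15}, in Riemannian manifolds \cite{DDDR18} and in various finite-dimensional singular spaces \cite{Oht20,LOZ21}. In a fixed space of this kind one gets $O(1/\eps)$ fluctuations. However, the constants in these results, where explicit, are at least exponential in the dimension; see also \cite{GBR21}.

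\medskip

We ask how many iterations a given modulus $\alpha$ really requires, and we answer this when the curvature is also bounded below, as it is in Hilbert spaces and in every ball of a Hadamard manifold. For $\lambda>0$, let
\[
\sigma_\alpha(\lambda):=\min\Big\{n\ge1\ \Big|\ \binom{n+m}{m}>\alpha(\lfloor\lambda\sqrt m\rfloor)\text{ for some }m\ge1\Big\}.
\]
The binomial coefficient counts the averages of $m$ vertices of an $n$-simplex, and these form a net of mesh $O(1/\sqrt m)$ in the standard simplex. Thus $\sigma_\alpha$ is the first dimension in which such nets no longer fit under $\alpha$.

Fix $b\ge1$, $k\in\N$ and weights with divergent sum. Throughout,
\[
\eps:=\frac1{k+1},\qquad \Lambda:=e^b(k+1),
\]
and $c,C$ denote positive absolute constants. Let $F_\alpha(b,k)$ be the largest number of $\eps$-fluctuations of $(x_n)$, over all complete CAT(0) spaces of curvature $\ge-1$ with modulus $\alpha$, all $f$, and all $x$ within distance $b$ of a minimizer. Theorems \ref{upper} and \ref{lower} give, for every nondecreasing $\alpha\ge1$,
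\begin{equation}\label{main}
\sigma_\alpha\Big(\frac{k+1}6\Big)-2\ \le\ F_\alpha(b,k)\ \le\ C\Lambda^2\log\Lambda\cdot\sigma_\alpha\big(C\Lambda\sqrt{\log\Lambda}\big).
\end{equation}
The choice $m=1$ yields $\sigma_\alpha(\lambda)\le\alpha(\lfloor\lambda\rfloor)$, a bound of the type found in \cite{LS18}. Other scales can do exponentially better. If $\alpha(j)=\lfloor e^{H(j+1)^q}\rfloor$ and $H\to\infty$ with $b,k,q$ fixed, then $F_\alpha$ has order $H^{2/(2-q)}$ for $0<q<2$, while for $q\ge2$ it is exponential in $H$, like the iteration count of \cite{LS18}.

The same theorems treat the dimension, the initial distance and the accuracy jointly. Over $D$-dimensional Hadamard manifolds of curvature $\ge-1$, the largest number of $\eps$-fluctuations lies between
\begin{equation}\label{dim}
c\,\frac{D\Lambda^2}{\log^3\Lambda}\qquad\text{and}\qquad C\,D\Lambda^2\log\Lambda,
\end{equation}
the lower bound being valid for $D\ge C\log^3\Lambda$. So the dimension moves from the exponent to a linear factor. Both lower bounds pass to rates of metastability, with about a quarter as many iterations of $\tilde g$, for all sufficiently large nondecreasing $g$.

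Section 2 collects known properties of the algorithm. In Section 3 we run through a fluctuating trajectory backwards and average randomly chosen iterates, which produces large separated sets in its convex hull. Section 4 contains the examples.

\medskip

We end the Introduction with some terminology. We write $B(p,r)$ for closed balls and $\Hy^D$ for the hyperbolic space of curvature $-1$. A set is {\it $\delta$-separated} if its distinct points are at distance $>\delta$. A function $\alpha:\N\to\N\setminus\{0\}$, always assumed nondecreasing, is a {\it modulus of total boundedness} for a set if, for all $j$, its $\frac1{j+1}$-separated subsets have at most $\alpha(j)$ points. This is a rewording of the definition in \cite{LS18}.

A CAT(0) space has {\it curvature $\ge-1$} if any two points of a geodesic triangle are at least as far apart as the corresponding points of its comparison triangle in $\Hy^2$. Examples are Hilbert spaces, Hadamard manifolds of sectional curvature $\ge-1$ (by Toponogov's theorem), and their closed convex subsets. Other lower bounds reduce to this one by rescaling.

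\section{Preliminaries on the proximal point algorithm}

In this section and the next, $X$ is a complete CAT(0) space, $f$ is convex, lsc and proper, $p$ is a minimizer of $f$, and $d(x,p)\le b$. The weights are arbitrary positive numbers.

We use the following standard facts \cite{Bac14}. Resolvents, and projections onto closed convex sets, are nonexpansive. In any quadrilateral, the sum of the squared diagonals is at most the sum of the squared sides. If $Z$ is closed and convex, then $J_{\gamma d(\cdot,Z)}$ moves a point $z$ by $\min\{\gamma,d(z,Z)\}$ along the geodesic to its projection on $Z$. Finally, if $w=J_{\gamma f}y$, then
\begin{equation}\label{evi}
2\gamma(f(w)-f(z))\le d^2(y,z)-d^2(w,z)-d^2(y,w)\qquad\text{for all }z\in X.
\end{equation}

\begin{lemma}\label{perturb}
If $h:X\to\R$ is convex and $L$-Lipschitz, then, for all $y\in X$, $d(J_{\gamma f}y,J_{\gamma(f+h)}y)\le\gamma L$.
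\end{lemma}
\begin{proof}
Call the two points $w$ and $w'$. Adding \eqref{evi} for $f$ with $z=w'$ to \eqref{evi} for $f+h$ with $z=w$ gives $d^2(w,w')\le\gamma(h(w)-h(w'))\le\gamma Ld(w,w')$.
\end{proof}

The next lemma is the usual proof of self-contractedness \cite{DDDL15,Oht20}, with time reversed and the sublevel sets retained.

\begin{lemma}\label{chain}
Suppose that $(x_n)$ has $N\ge1$ $\eps$-fluctuations. Then there are points $y_0,\dots,y_N\in B(p,b)$ at mutual distances $>\eps$ and convex sets $C_0\subseteq\dots\subseteq C_N$ such that, for every $l$, we have $p,y_l\in C_l$ and
\begin{equation}\label{mono}
d(z,y_l)\le d(z,y_{l+1})\le\dots\le d(z,y_N)\qquad\text{for all }z\in C_l.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{evi}, $(f(x_n))$ is nonincreasing, and $d(x_0,z)\ge\dots\ge d(x_n,z)$ whenever $f(z)\le f(x_n)$. In particular, all iterates lie in $B(p,b)$. Let $y_0,\dots,y_N$ be $x_{j_N},\dots,x_{j_1},x_{i_1}$, and let $C_l:=\{z\mid f(z)\le f(y_l)\}$. Then \eqref{mono} holds. The points are separated because $d(x_n,x_{j_l})\ge d(x_{i_l},x_{j_l})>\eps$ for all $n\le i_l$.
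\end{proof}

\section{Upper bounds for the proximal point algorithm}

We now assume in addition that $X$ has curvature $\ge-1$, and we set
\begin{gather*}
R:=\lceil1000\Lambda^2\rceil,\qquad \Theta:=4000\Lambda,\qquad U:=8\lceil\log_2(12\Theta^2)\rceil,\\
K:=2UR=O(\Lambda^2\log\Lambda),\qquad \lambda_0:=30\Lambda\sqrt U=O(\Lambda\sqrt{\log\Lambda}).
\end{gather*}

Averages will be formed by the rule for centres of mass in hyperbolic space (see \cite{Gal93}). A {\it weighted point} is a pair $A=(s,z)\in(0,\infty)\times X$, and $y\in X$ is identified with $(1,y)$. For $A=(s,z)$ and $A'=(s',z')$, put
\begin{gather*}
\ip A{A'}:=ss'\cosh d(z,z'),\qquad Q(A,A'):=2\ip A{A'}-s^2-s'^2,\\
\rho(A,A'):=|\log s-\log s'|+d(z,z').
\end{gather*}
Given $y\in X$, let $\ell:=d(z,y)$ and define $s^*>s$ and $\tau\in[0,\ell]$ by
\begin{equation}\label{add}
s^*e^{\tau}=s+e^{\ell},\qquad s^*e^{-\tau}=s+e^{-\ell}.
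\end{equation}
Then $A\oplus y:=(s^*,w)$, where $w$ is the point at distance $\tau$ from $z$ on the geodesic from $z$ to $y$.

\begin{lemma}\label{weights}
Let $A=(s,z)$, $A'=(s',z')$ and $y,y'\in X$.
\begin{enumerate}[(i)]
\item $\ip{A\oplus y}{A'}\ge\ip A{A'}+\ip y{A'}$.
\item $Q(A\oplus y,A'\oplus y')$ is at least
\[
Q(A,A')+d^2(y,y')-2|\ip Ay-\ip A{y'}|-2|\ip{A'}y-\ip{A'}{y'}|.
\]
\item If $e^{d(z,y)}/s\le\eta$, then $\rho(A\oplus y,A)\le\eta$. If also $e^{d(z',y)}/s'\le\eta$, then $\rho(A\oplus y,A'\oplus y)\le(1+\eta)\rho(A,A')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The case $\ell=0$ is trivial. Otherwise, comparison with $\Hy^2$ gives
\[
\sinh\ell\,\cosh d(w,z')\ge\sinh(\ell-\tau)\cosh d(z,z')+\sinh\tau\,\cosh d(y,z').
\]
By \eqref{add}, $s^*\sinh\tau=\sinh\ell$ and $s^*\sinh(\ell-\tau)=s\sinh\ell$. It remains to multiply the inequality by $s^*s'/\sinh\ell$.

(ii) Applying (i) in both arguments,
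\[
\ip{A\oplus y}{A'\oplus y'}\ge\ip A{A'}+\ip A{y'}+\ip{A'}y+\cosh d(y,y').
\]
By \eqref{add}, the squared weights of $A\oplus y$ and $A'\oplus y'$ are $s^2+2\ip Ay+1$ and $s'^2+2\ip{A'}{y'}+1$. Substitute in the definition of $Q$ and use $2(\cosh t-1)\ge t^2$.

(iii) Let $a:=\log(s^*/s)$ and $\psi(t):=\log(1+e^t)$, so that $a\pm\tau=\psi(\pm\ell-\log s)$. Both $\psi(t)$ and $\psi'(t)$ lie in $[0,e^t]$. Hence $\rho(A\oplus y,A)=a+\tau\le\eta$. Marking by primes the quantities belonging to $A'\oplus y$, we also get
\[
|a-a'|+|\tau-\tau'|=\max_\pm|(a\pm\tau)-(a'\pm\tau')|\le\eta\,\rho(A,A').
\]
Moving points towards $y$ by $\min\{\tau,\tau'\}$ is the identity or a resolvent of $d(\cdot,y)$, so it is nonexpansive. Therefore $d(w,w')\le d(z,z')+|\tau-\tau'|$, and the claim follows.
\end{proof}

The point of (ii) is that its error terms telescope along the trajectory, by \eqref{mono}. Most of them are then small, and a sparse choice of iterates avoids the others.

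\begin{proposition}\label{packing}
Let $M\ge1$ and $L\ge2$ be integers, and let $\delta:=1/(30\Lambda\sqrt M)$. If $(x_n)$ has $MRL$ $\eps$-fluctuations, then $B(p,1)$ contains a $\delta$-separated set $S$ with $|S|\ge\frac12L^{M/8}$. If $L=2$, then $S$ can be chosen inside a ball of radius $11/\sqrt M$.
\end{proposition}
\begin{proof}
Take $y_l$ and $C_l$ from Lemma \ref{chain}, and put $l_j:=jRL$. Let $\omega$ be uniformly distributed in $\{0,\dots,L-1\}^M$. We define weighted points $A_j=(s_j,z_j)$ for $j\le M$, depending on $\omega_1,\dots,\omega_j$ and satisfying $z_j\in C_{l_j}$.

Start with $s_0:=e^{b+1}M$ and $z_0:=p$. Given $A_{j-1}$, consider the $R$ random variables
\[
\ip{A_{j-1}}{y_{a+L}}-\ip{A_{j-1}}{y_a},\qquad a=l_{j-1},\ l_{j-1}+L,\ \dots,\ l_j-L.
\]
They are nonnegative by \eqref{mono}. Let $h_j$ be one of least expectation, and let $a_j$ be the corresponding value of $a$. Note that $a_j$ does not depend on $\omega$. Set
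\[
A_j:=A_{j-1}\oplus y_{a_j+\omega_j}.
\]
Then $z_j\in C_{l_j}$ by convexity. As long as $\rho(A_{j-1},A_0)\le1$, we have $e^{d(z_{j-1},y_l)}/s_{j-1}\le1/M$ for all $l$. By induction, Lemma \ref{weights}.(iii) applies at every step with $\eta=1/M$, and $\rho(A_j,A_0)\le j/M$. In particular,
\begin{equation}\label{size}
z_M\in B(p,1),\qquad s_M\le es_0,\qquad \ip{A_M}{y_l}\le e^{b+1}s_0\quad\text{for all }l.
\end{equation}

By the choice of $h_j$ and Lemma \ref{weights}.(i),
\begin{align*}
R\,\E h_j&\le\E\big(\ip{A_{j-1}}{y_{l_j}}-\ip{A_{j-1}}{y_{l_{j-1}}}\big)\\
&\le\E\big(\ip{A_j}{y_{l_j}}-\ip{A_{j-1}}{y_{l_{j-1}}}\big).
\end{align*}
Summing and using \eqref{size}, we get $\E\sum_jh_j\le e^{2b+2}M/R\le M\eps^2/128$. Call $\omega$ {\it good} if $\sum_jh_j(\omega)\le M\eps^2/32$. By Markov's inequality, this has probability at least $3/4$.

Let $\omega,\omega'$ be good and differ in at least $M/4$ coordinates. Apply Lemma \ref{weights}.(ii) at each step. By \eqref{mono}, the two absolute values at step $j$ are at most $h_j(\omega)$ and $h_j(\omega')$. Since $Q(A_0,A_0)=0$, it follows that
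\[
Q(A_M(\omega),A_M(\omega'))\ge\frac{M\eps^2}4-4\cdot\frac{M\eps^2}{32}=\frac{M\eps^2}8.
\]
On the other hand, $t:=d(z_M(\omega),z_M(\omega'))\le2$, and so the left-hand side is at most $2(es_0)^2(\cosh t-1)\le2(es_0)^2t^2$. Thus
\begin{equation}\label{sep}
d(z_M(\omega),z_M(\omega'))\ge\frac1{4e^2\Lambda\sqrt M}>\delta.
\end{equation}

We now use the Gilbert--Varshamov argument. If $\nu$ is the number of coordinates in which $\omega$ agrees with a fixed word, then $\E L^\nu=(2-1/L)^M\le L^{5M/8}$. Hence $\nu>3M/4$ has probability at most $L^{-M/8}$. Choosing greedily, we find in any event of probability $\ge1/2$ at least $\frac12L^{M/8}$ words, any two of which differ in at least $M/4$ coordinates. Applied to the good words, this and \eqref{sep} prove the first assertion.

For the second one, let $L=2$. We follow Enflo's argument for cubes \cite{Enf69}. Let $\omega^I$ be $\omega$ with the coordinates in $I$ flipped, and let $V(I):=\E\,d^2(z_M(\omega),z_M(\omega^I))$. By Lemma \ref{weights}.(iii), one flip moves $z_M$ by at most $\frac2M(1+\frac1M)^M\le2e/M$. For $j\notin I$, the quadrilateral inequality for the images of $\omega,\omega^I,\omega^{I\cup\{j\}},\omega^{\{j\}}$ gives $V(I\cup\{j\})\le V(I)+V(\{j\})$. So $V(I)\le4e^2/M<30/M$ for all $I$.

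Averaging over $I$, we find a word $\omega^*$ with $\E\,d^2(z_M(\omega),z_M(\omega^*))<30/M$. Consequently, with probability at least $1/2$, $\omega$ is good and $z_M(\omega)\in B(z_M(\omega^*),11/\sqrt M)$. We make the greedy choice inside this event.
\end{proof}

For $L=2$, the ratio between the diameter of $S$ and its separation is bounded independently of $M$. This lets us repeat $S$ at all smaller scales.

\begin{lemma}\label{scales}
Suppose that $(x_n)$ has $2MR$ $\eps$-fluctuations, and let $\delta$ be as above. Then, for every $j\ge1$, $B(p,1)$ contains a $\delta\Theta^{1-j}$-separated set with at least $(2^{M/8-1})^j$ points.
\end{lemma}
\begin{proof}
Take $S$ from Proposition \ref{packing} with $L=2$, and let $Y$ be the intersection of the two balls containing it. Then $Y$ is convex, with diameter at most $\min\{2,660\Lambda\delta\}$. Put $t:=2/\Theta$, and for $a\in S$ define $T_a:Y\to Y$ by $T_az:=(1-t)a+tz$. As $d(T_az,a)<\delta/3$, the images of distinct maps $T_a$ are more than $\delta/3$ apart.

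In polar coordinates on $\Hy^2$, the map $(r,\theta)\mapsto(r/t,\theta)$ has Lipschitz constant at most $\sinh(2)/(2t)\le\Theta$ on the disc $r\le2t$. Comparison for the triangle $a,z,z'$ therefore gives $d(T_az,T_az')\ge d(z,z')/\Theta$. By induction, the sets $S_1:=S$ and $S_{j+1}:=\bigcup_{a\in S}T_a(S_j)$ are as required.
\end{proof}

We arrive at our first main result.

\begin{theorem}\label{upper}
Let $b\ge1$ and $k\in\N$. Let $X$ be a complete CAT(0) space of curvature $\ge-1$, let $f$ be convex, lsc and proper with a minimizer $p$, and let $(x_n)$ be the proximal point algorithm with arbitrary positive weights, started in $B(p,b)$.
\begin{enumerate}[(i)]
\item If the algorithm has $Kn$ $\eps$-fluctuations, where $n\ge1$, then for every $m\ge1$ the ball $B(p,1)$ contains a $1/(\lambda_0\sqrt m)$-separated set with $\binom{n+m}m$ points.
\item If $\alpha$ is a modulus of total boundedness for $B(p,1)$, then there are fewer than $N:=K\sigma_\alpha(\lambda_0)$ $\eps$-fluctuations.
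\item If $X$ is a Hadamard manifold of dimension $D\ge1$, then there are fewer than $N:=KD$ $\eps$-fluctuations.
\end{enumerate}
In (ii) and (iii), $\Psi(k,g):=\tilde g^{(N)}(0)$ is a rate of metastability.
\end{theorem}
\begin{proof}
(i) From $\binom ur\le(eu/r)^r$ we get
\begin{equation}\label{binom}
\binom{n+m}m\le\Big(\frac{6n}m\Big)^m\ \text{ if }m\le n,\qquad \binom{n+m}m\le\Big(\frac{6m}n\Big)^n\ \text{ if }m\ge n.
\end{equation}
If $m\le n$, take $M:=16m$ and $L:=\lceil6n/m\rceil$. Since $U\ge56$, we have $MRL\le112Rn\le Kn$ and $30\Lambda\sqrt M\le\lambda_0\sqrt m$. Proposition \ref{packing} gives at least $\frac12L^{2m}\ge(6n/m)^m$ points with the required separation.

If $m>n$, take $M:=Un$, so that $2MR=Kn$ and $2^{M/8-1}\ge(6\Theta^2)^n$. Choose $j\ge1$ with $\Theta^{2j-2}\le m/n<\Theta^{2j}$. Lemma \ref{scales} gives at least $(6\Theta^2)^{nj}\ge(6m/n)^n$ points, with separation $\Theta^{1-j}/(\lambda_0\sqrt n)\ge1/(\lambda_0\sqrt m)$.

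(ii) Otherwise, (i) with $n=\sigma_\alpha(\lambda_0)$ would give $\binom{n+m}m\le\alpha(\lfloor\lambda_0\sqrt m\rfloor)$ for all $m$, against the definition of $\sigma_\alpha$.

(iii) The ball $B(p,1)$ is bi-Lipschitz equivalent to a ball of $\R^D$. So its $1/(\lambda_0\sqrt m)$-separated subsets have $O(m^{D/2})$ points as $m\to\infty$. Since $\binom{D+m}m\ge m^D/D!$, the conclusion of (i) fails for $n=D$.
\end{proof}

\section{Lower bounds for the proximal point algorithm}

In this section $(\gamma_n)$ is any fixed sequence of positive weights with divergent sum. A continuous, piecewise smooth curve $u$ in the unit sphere of $\R^D$, defined on a compact interval starting at $0$, is {\it self-contracted} if $t\mapsto u(t)\cdot u(s)$ is nondecreasing on $[0,s]$ for every $s$.

Durand-Cartagena and Lemenant \cite{DL19} showed that sufficiently regular, strongly self-contracted Euclidean curves are gradient trajectories of convex functions. We need only an approximate statement, but one that covers $\Hy^D$ and lets us prescribe the weights and the times.

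\begin{proposition}\label{realize}
Let $u$ be self-contracted, let $p$ be a point of $\R^D$ or $\Hy^D$, and let $\zeta(t):=\exp_p(ru(t))$, where $r>0$. Let $X$ be a closed convex set containing $p$ and $\zeta$. Suppose that $\delta>0$, $N\ge1$ and $0=t_0<\dots<t_N$ satisfy $d(\zeta(t_{l-1}),\zeta(t_l))>\delta$ for $1\le l\le N$.

Then there is a strictly increasing $G:\N\to\N$, with $G(n)>n$, having the following property. Whenever $m_0=0$ and $m_l\ge G(m_{l-1})$ for $1\le l\le N$, there is a convex Lipschitz $f:X\to\R$, minimized at $p$, for which the algorithm started at $\zeta(0)$ satisfies $d(x_{m_{l-1}},x_{m_l})>\delta$ for $1\le l\le N$.
\end{proposition}
\begin{proof}
Choose $\eta>0$ such that all $d(\zeta(t_{l-1}),\zeta(t_l))$ exceed $\delta+4\eta$. Take a partition $0=s_0<\dots<s_I=t_N$ containing the $t_l$ and the break points of $u$ in $[0,t_N]$. Let $Z_i$ be the closed convex hull of $p$ and $\zeta([s_i,t_N])$, and let $P_i$ be the projection onto it. Put $v_0:=\zeta(0)$ and $v_i:=P_iv_{i-1}$.

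Let $i\ge1$, and let primes denote left derivatives. We have $u'(s_i)\cdot u(s)\ge0$ for $s\ge s_i$, with equality at $s=s_i$. If $u'(s_i)\ne0$, then $Z_i$ lies in the half-space $\exp_p\{v\mid u'(s_i)\cdot v\ge0\}$. Its boundary is totally geodesic and passes through $\zeta(s_i)$, where $\zeta'(s_i)$ is an inner normal. Hence $P_i$ maps
\[
\exp_{\zeta(s_i)}\big(-(s_i-s_{i-1})\zeta'(s_i)\big)
\]
to $\zeta(s_i)$. This is also true if $u'(s_i)=0$. The displayed point is within $O((s_i-s_{i-1})^2)$ of $\zeta(s_{i-1})$, with a constant depending only on $\zeta$. As $P_i$ is nonexpansive,
\[
d(v_i,\zeta(s_i))\le d(v_{i-1},\zeta(s_{i-1}))+O((s_i-s_{i-1})^2).
\]
We fix a partition so fine that $d(v_i,\zeta(s_i))\le\eta$ for all $i$.

Let $W:=1+rI/\eta$. Choose a strictly increasing $h:\N\to\N$ with $h(n)>n$ and $\sum_{n\le j<h(n)}\gamma_j\ge W\sum_{j<n}\gamma_j$, and put $G:=h^{(I)}$. Given the $m_l$, we can choose $0=n_0<\dots<n_I$ such that $n_i\ge h(n_{i-1})$, and $n_i=m_l$ whenever $s_i=t_l$. The sums $\Gamma_i:=\sum_{n_{i-1}\le n<n_i}\gamma_n$ then satisfy $\Gamma_{i+1}\ge W\Gamma_i$. Define
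\[
f_i:=\sum_{j=1}^i\frac r{\Gamma_j}\,d(\cdot,Z_j),\qquad f:=f_I.
\]

The resolvents of the last summand of $f_i$ send $z\in Z_{i-1}$ to a point between $z$ and $P_iz$. This point lies in $Z_{i-1}$, where the nonnegative function $f_{i-1}$ vanishes. So on $Z_{i-1}$ they coincide with the resolvents of $f_i$. Since $d(v_{i-1},Z_i)\le d(v_{i-1},p)\le r$, the steps $n_{i-1}\le n<n_i$, performed with $f_i$, take $v_{i-1}$ exactly to $v_i$. By Lemma \ref{perturb} and nonexpansiveness, the algorithm for $f$ satisfies
\[
d(x_{n_i},v_i)\le d(x_{n_{i-1}},v_{i-1})+\Gamma_i\sum_{j>i}\frac r{\Gamma_j}\le d(x_{n_{i-1}},v_{i-1})+\frac\eta I.
\]
Thus $d(x_{m_l},\zeta(t_l))\le2\eta$ for all $l$, which suffices.
\end{proof}

\begin{corollary}\label{timing}
In the above situation, let $g\ge G^{(3)}$ be nondecreasing. Then $f$ can be chosen so that $[n,n+g(n)]$ contains a $\delta$-fluctuation for every $n\le\tilde g^{(\lfloor(N-1)/4\rfloor)}(0)$.
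\end{corollary}
\begin{proof}
Let $\varphi(n):=\max\{i\mid G(i)\le\tilde g(n)\}$. Then $\varphi\ge G^{(2)}$, and therefore $\varphi(\varphi(n))\ge G(\varphi(n)+1)>\tilde g(n)$. Apply the proposition with $m_{2j}:=\varphi^{(j)}(0)$ and $m_{2j+1}:=G(m_{2j})$, and put $J:=\lfloor(N-1)/2\rfloor$.

We have $[m_0,m_1]\subseteq[0,\tilde g(0)]$. If $m_{2j-2}<n\le m_{2j}$ with $1\le j\le J$, then $m_{2j+1}\le\tilde g(m_{2j-2})\le\tilde g(n)$, so $[m_{2j},m_{2j+1}]\subseteq[n,\tilde g(n)]$. This covers all $n\le m_{2J}$, and $m_{2J}\ge\tilde g^{(\lfloor J/2\rfloor)}(0)$.
\end{proof}

We use two curves. The first is the chain of quarter circles underlying Hundal's example \cite{Hun04}. For $n\ge2$ and an orthonormal basis $e_0,\dots,e_{n-1}$ of $\R^n$, define $w_n$ on $[0,n-1]$ by
\[
w_n(i+t):=\cos(\pi t/2)\,e_i+\sin(\pi t/2)\,e_{i+1}\qquad(0\le t\le1).
\]
For $s\in[i,i+1]$, the product $w_n(t)\cdot w_n(s)$ equals $0$ for $t\le i-1$, equals $\sin(\pi(t-i+1)/2)\cos(\pi(s-i)/2)$ for $i-1\le t\le i$, and equals $\cos(\pi(s-t)/2)$ for $i\le t\le s$. Hence $w_n$ is self-contracted, and the product is nonnegative and vanishes when $s-t\ge2$.

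The second is a helix in the sense of von Neumann and Schoenberg \cite{vNS41}. Random frequencies keep its dimension small.

\begin{lemma}\label{helix}
For every $T\ge10$ there are $n=O(\log^3T)$ and a smooth curve $v:\R\to\R^n$ with $v(t)\cdot v(s)=\phi(s-t)$, where $\phi(0)=1$, $\phi$ is nonnegative and nonincreasing on $[0,T]$, and $\phi(1)\le1-0.15/T$.
\end{lemma}
\begin{proof}
Put $\eta:=1/(10\log T)$, and let $\xi$ have density $1/(\xi\log T)$ on $[1/T,1]$. Both $\xi$ and $1/(T\xi)$ have expectation $(1-1/T)/\log T\in[9\eta,10\eta]$. The function ${\rm Si}(t)=\int_0^t\frac{\sin s}s\,ds$ satisfies ${\rm Si}(t)\le t$ for $t\ge0$, and ${\rm Si}(t)\ge{\rm Si}(2\pi)>1.4$ for $t\ge\pi$. So
\[
\E\sin(\xi t)=\frac{{\rm Si}(t)-{\rm Si}(t/T)}{\log T}\ge4\eta\qquad(\pi\le t\le T).
\]

Consider the variables $\xi$, $1/(T\xi)$ and $\sin(\xi t)$, for $t\in(\pi+\eta\N)\cap[\pi,T]$. There are $O(T\log T)$ of them, and they take values in $[-1,1]$. By Hoeffding's inequality, the mean of any one of them over $r$ independent samples deviates from its expectation by more than $\eta$ with probability at most $2e^{-r\eta^2/2}$. Thus, for some $r=O(\log^3T)$, there is a sample $\xi_1,\dots,\xi_r$ for which no such deviation occurs.

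The function $\frac1r\sum_i\sin(\xi_it)$ is $1$-Lipschitz and at least $3\eta$ on the grid, hence positive on $[\pi,T]$. On $[0,\pi]$ all its terms are nonnegative. Put $a_i:=\xi_i^{-1}/\sum_j\xi_j^{-1}$ and
\[
v(t):=\frac1{\sqrt2}\Big(1,\big(\sqrt{a_i}\cos\xi_it,\ \sqrt{a_i}\sin\xi_it\big)_{i\le r}\Big)\in\R^{2r+1}.
\]
Then $\phi(t)=\frac12+\frac12\sum_ia_i\cos\xi_it\ge0$, and $\phi'$ is a negative multiple of $\sum_i\sin(\xi_it)$. Finally, $1-\cos s\ge0.45s^2$ on $[0,1]$, so
\[
1-\phi(1)\ge0.225\,\frac{\sum_i\xi_i}{\sum_i\xi_i^{-1}}\ge0.225\cdot\frac8{11T}\ge\frac{0.15}T.\qedhere
\]
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $b\ge1$, $k\in\N$, and let $(\gamma_n)$ be positive with $\sum\gamma_n=\infty$. In each case below there are a space $X$, points $x,p\in X$ with $d(x,p)\le b$, and a convex Lipschitz $f$ minimized at $p$, such that the algorithm started at $x$ has $N$ $\eps$-fluctuations.
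\begin{enumerate}[(i)]
\item For any nondecreasing $\alpha\ge1$ such that $N:=\sigma_\alpha((k+1)/6)-2$ is positive, one can take for $X$ a Euclidean simplex with modulus of total boundedness $\alpha$.
\item For any $D\ge C\log^3\Lambda$, one can take $X=\Hy^D$ and $N\ge cD\Lambda^2/\log^3\Lambda$.
\end{enumerate}
Moreover, there is $g_0:\N\to\N$, depending on these data, such that any rate of metastability $\Psi$ valid for all convex Lipschitz functions on $X$ minimized at $p$ satisfies
\[
\Psi(k,g)>\tilde g^{(\lfloor(N-1)/4\rfloor)}(0)\qquad\text{for all nondecreasing }g\ge g_0.
\]
\end{theorem}
\begin{proof}
It suffices to provide the data of Proposition \ref{realize} with $\delta=\eps$ and $r\le b$. The last assertion then follows from Corollary \ref{timing}.

(i) Let $n:=N+1$, and let $X$ be the convex hull of $p:=0$ and $2\eps e_0,\dots,2\eps e_{n-1}$. It contains $\zeta:=\eps w_n$, whose values at consecutive integers are $\sqrt2\,\eps$ apart.

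We check the modulus by Maurey's argument \cite{Pis81}. A point of $X$ is the expectation of a random vertex, and its mean squared distance from the average of $m$ independent copies is at most $4\eps^2/m$. So $X$ is covered by $\binom{n+m}m$ balls of diameter at most $4\eps/\sqrt m$.

Given $j\in\N$, put $a:=4\eps(j+1)$. If $a\le1$, then $X$ has diameter at most $1/(j+1)$, and there is nothing to prove. Otherwise let $m:=\lceil a^2\rceil<2a^2$. The balls have diameter at most $1/(j+1)$, and $(k+1)\sqrt m/6<j+1$. Since $n<\sigma_\alpha((k+1)/6)$, the size of a $\frac1{j+1}$-separated set is at most
\[
\binom{n+m}m\le\alpha\big(\lfloor(k+1)\sqrt m/6\rfloor\big)\le\alpha(j).
\]

(ii) We take $r:=b$ and $t_l:=l$. If $\Lambda<16$, let $u:=w_D$. Consecutive points $\zeta(l)$ are at least $\sqrt2\,b>\eps$ apart, and $N=D-1$ is large enough.

If $\Lambda\ge16$, take $v$ and $n$ from Lemma \ref{helix} with $T:=\Lambda^2/25$. For $C$ large enough, $n':=\lfloor D/n\rfloor\ge2$. Define a curve in the unit sphere of $\R^{nn'}\subseteq\R^D$ by
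\[
u(t):=v(t)\otimes w_{n'}(2t/T),\qquad0\le t\le(n'-1)T/2.
\]
Then $u(t)\cdot u(s)=\phi(s-t)\,\big(w_{n'}(2t/T)\cdot w_{n'}(2s/T)\big)$. This vanishes for $t\le s-T$. For $s-T\le t\le s$, it is a product of two nonnegative nondecreasing functions of $t$. Hence $u$ is self-contracted.

Also $u(t)\cdot u(t+1)\le\phi(1)$, and $\sinh^2b\ge0.18e^{2b}$. By the hyperbolic law of cosines,
\begin{align*}
\cosh d(\zeta(t),\zeta(t+1))-1&=\sinh^2b\,\big(1-u(t)\cdot u(t+1)\big)\\
&\ge0.18e^{2b}\cdot\frac{0.15}T=0.675\,\eps^2>\cosh\eps-1.
\end{align*}
We may therefore take $N:=\lfloor(n'-1)T/2\rfloor\ge DT/(12n)\ge cD\Lambda^2/\log^3\Lambda$.
\end{proof}

Theorems \ref{upper} and \ref{lower} prove \eqref{main} and \eqref{dim}. It remains to derive the transition announced in the Introduction. Below, $\asymp$ means equality up to positive factors depending only on the fixed parameters.

\begin{corollary}
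Fix $b\ge1$, $k\in\N$ and $q>0$, and let $\alpha(j):=\lfloor e^{H(j+1)^q}\rfloor$. As $H\to\infty$,
\[
F_\alpha(b,k)\asymp H^{2/(2-q)}\ \text{ if }q<2,\qquad \log F_\alpha(b,k)\asymp H\ \text{ if }q\ge2.
\]
\end{corollary}
\begin{proof}
For fixed $\lambda>0$, $\sigma_\alpha(\lambda)$ is the least $n$ with $\beta(n)>H$, where
\[
\beta(n):=\sup_{m\ge1}\frac{\log\binom{n+m}m}{(\lfloor\lambda\sqrt m\rfloor+1)^q}\asymp\sup_{m\ge1}m^{-q/2}\log\binom{n+m}m.
\]
If $q<2$, then $\beta(n)\asymp n^{1-q/2}$, by \eqref{binom} and the choice $m=n$. If $q\ge2$, then $\beta(n)\asymp\log(n+1)$, because $\binom{n+m}m\le(n+1)^m$ with equality at $m=1$. Now apply \eqref{main}.
\end{proof}

We conclude with some comments on the scope of these results.
\begin{enumerate}[(i)]
\item The upper bounds need neither the rate of divergence of $\sum\gamma_n$ nor the bounds on the weights which enter the rate of \cite{LS18}. Nor does one have to compute $\sigma_\alpha$: every $m\ge1$ gives the explicit estimate $\sigma_\alpha(\lambda)\le\lceil m\,\alpha(\lfloor\lambda\sqrt m\rfloor)^{1/m}\rceil$.
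\item The lower curvature bound cannot be dropped from Theorem \ref{upper}. Given $N$, apply Proposition \ref{realize} in $\Hy^2$ with $u=w_2$, $t_l=l/N$ and $\delta=r$. This is allowed for large $r$, as the consecutive distances are $2r-O_N(1)$. Dividing the metric by $r$ and $f$ by $r^2$ gives $N$ $1$-fluctuations in a unit ball of a Hadamard surface. For the least modulus of that ball, $\sigma_\alpha\le2$.
\item In \eqref{main}, the two sides differ by a factor and a change of scale depending on $b$ and $k$. In \eqref{dim}, a factor $\log^4\Lambda$ is left undetermined. The lower bound in \eqref{dim} needs some restriction on $D$, since for fixed $D$ and $b$ the length bounds recalled in the Introduction allow only $O(1/\eps)$ fluctuations in $\Hy^D$.
\end{enumerate}

\end{document}
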